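# Synthetic Control Beyond the Pre-Intervention Span: Building Donors from the Choices of Bayesian Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard guarantees for synthetic control require every latent factor that matters after the intervention to be visible before it. Ngo et al. (2026) asked whether this *linear span inclusion* assumption can be relaxed. We show that it can when units choose between two interventions, know their own latent factors, share a prior on the time factors, and have smoothly distributed private costs. The principal sees only choices and outcomes.

A randomized one-bit message creates a synthetic donor that is observed under both interventions. Feeding its outcomes into later messages makes the population perform a power iteration. Suppose that two second-moment matrices are nonsingular and satisfy a Kalman rank condition with margin $\delta$. Then a spanning set of donors can be built from a number of units that is logarithmic in $1/\delta$ and polynomial in the other parameters. The donors give a unit's counterfactual at rate $n^{-1/2}+T^{-1/2}$ if the counterfactual factor lies in the well-conditioned span of *all* periods in which that unit is observed.

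Our first algorithm needs to know certain moments but does not assume unit overlap. Our second needs only scalar bounds and has polylogarithmic cost in $1/\delta$. It assumes a log-concave prior, an interior true parameter, and enough marginal units at every belief. On an isotropic family of instances, the rank condition is necessary, the logarithm is tight up to a polynomial in the rank, and no experiment that assigns interventions is consistent.

## 1 Introduction

Synthetic control methods express a treated unit as a combination of donor units and read its counterfactual from their outcomes (Abadie et al., 2010). In the usual latent factor model, unit $i$ has expected outcome $\langle u_t^{(d)},v_i\rangle$ at time $t$ under intervention $d$. Two span conditions support the analysis. The first, *unit overlap*, says that the donors span the target unit. Ngo et al. (2026) showed that self-selection can destroy overlap and that incentive-compatible recommendations can restore it. They kept the second condition and left its relaxation open.

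**Linear Span Inclusion Assumption.** *For each intervention $d$ and each time $t$ after the pre-intervention period $1,\dots,T_0$, we have $u_t^{(d)}\in\operatorname{span}\{u_1^{(0)},\dots,u_{T_0}^{(0)}\}$.*

This assumption excludes anything new happening after the intervention. To continue their streaming example, suppose a service adds live sports just as its trial period ends. A taste for sports then affects engagement under both payment plans, but leaves no trace in the trial data. A subscriber's later viewing does reveal that taste. However, nobody is seen under both plans after the launch, so the platform cannot tell which viewing pattern under one plan corresponds to which pattern under the other. We will see that assigning plans at random need not help.

Letting users choose does help. Each user knows her tastes, while the platform holds information about what the plans are worth. A message about the plans moves users according to their tastes. Those who move leave one group and enter the other, which links the two sets of viewing patterns.

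This argument appears circular, because the platform can only send credible messages about things it has already learned. We show how to break the circle and how many units that takes.

**Overview of paper.** Section 2 replaces linear span inclusion by a condition on all periods in which the target is observed. Section 3 gives a family of instances on which every assignment experiment fails, and on which each voluntary unit can at most double the principal's information about a hidden direction (Theorem 3.1).

Section 4 contains the main result (Theorem 4.5). Let $\Sigma$ be the covariance of the units' belief about the treatment effect factor, and let $H$ be the second-moment matrix of the marginal units. Passing a donor's outcome to new units multiplies its latent factor by $H\Sigma$, up to scale and second-order error. If $H$ and $\Sigma$ are nonsingular and the resulting Krylov space is everything, we obtain a spanning set of donors. Majority votes then make this set well conditioned at logarithmic cost. The result matches the lower bound, and it covers instances where overlap and span inclusion both fail.

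Section 5 removes the need to know $H$ and $\Sigma$, under additional regularity assumptions (Theorem 5.1).

### 1.1 Related work

**Synthetic control.** Our panel model and sequential protocol follow Ngo et al. (2026). Our final estimator is principal component regression, as in Agarwal et al. (2020, 2023). All three papers assume linear span inclusion. Spruk (2026) diagnoses and corrects bias from an out-of-span shock that is observed. Here the new factors are unobserved.

**Selection and instruments.** Imbens and Rubin (1997) and Abadie (2003) showed that an instrument identifies the compliers' outcomes under both treatments. This fact underlies our donors. Ngo et al. (2021) use recommendations as instruments for treatment effects that are common to all units.

Choices have long been used to connect potential outcomes, in the Roy model (Heckman and Honoré, 1990) and in factor models (Carneiro et al., 2003). Zhou (2026) gives recent algorithms for regression under self-selection. In those works the selection rule is given. We must create enough different selection rules using only data that we collect.

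**Incentivized exploration.** This literature studies learning through persuasion (Kremer et al., 2014; Mansour et al., 2020), and our priming step is its hidden exploration device. Sellke and Slivkins (2021) grow a small exploration probability exponentially. Closest to our amplification step, Schiffer and Sellke (2025) grow a small component of a linear bandit action. Their principal knows the prior and observes the action vector. Ours observes a binary choice made by a unit whose vector stays hidden. Ramalingam et al. (2026) obtain approximate incentives without knowing the prior, when agents are uncertain of their arrival times.

Our rank condition is Kalman's (1963) controllability condition. To our knowledge, its role in counterfactual estimation with self-selecting units is new.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\sigma_k$ for the $k$-th largest singular value, and $A^+$ for the pseudoinverse. We set $\|x\|_V^2=x^\top Vx$. The notation $\operatorname{poly}(\cdot)$ hides only absolute constants and exponents.

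### 2.1 The panel data setting

Units arrive one at a time. Each spends $T_0$ periods under control and then $T_1=T-T_0$ periods under an intervention of its choice.

> **Protocol.** For each unit $i=1,\dots,n$:
> 1. The principal observes the unit's pre-intervention outcomes.
> 2. The principal sends the unit a private message.
> 3. The unit chooses $d_i\in\{0,1\}$, where $0$ is control.
> 4. The principal observes $d_i$ and the post-intervention outcomes under $d_i$.

A *mechanism* is a randomized rule for the messages, to which the principal commits. There are no payments, and units report nothing.

**Assumption 2.1 (Latent factor model).** *Outcomes are $y_{i,t}^{(d)}=\langle u_t^{(d)},v_i\rangle+\varepsilon_{i,t}^{(d)}$, where $u_t^{(d)},v_i\in\mathbb R^r$, $\|u_t^{(d)}\|\le\frac12$ and $\|v_i\|\le1$. The noise terms are centered, bounded by $\frac12$, and independent of each other and of all other primitives. Their laws do not depend on $i$.*

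Let $\Theta$ be the collection of post-intervention time factors, and set
$$\theta^{(d)}=\frac1{T_1}\sum_{t>T_0}u_t^{(d)},\qquad \tau=\theta^{(1)}-\theta^{(0)}.$$
Note that $\|\tau\|\le1$. For a unit that takes intervention $d$, the goal is to estimate its counterfactual $\psi_i=\langle\theta^{(1-d)},v_i\rangle$.

Let $U_d\in\mathbb R^{T\times r}$ have rows $u_t^{(0)}$ for $t\le T_0$ and $u_t^{(d)}$ for $t>T_0$.

**Definition 2.2 (Observed span condition).** *The condition holds for $d$ with parameter $\varsigma>0$ if $\theta^{(1-d)}$ lies in the row span of $U_d$ and the smallest nonzero singular value of $U_d$ is at least $\varsigma\sqrt T$.*

Linear span inclusion implies this row span requirement. The requirement cannot be dropped in general. If it fails, two units that take $d$ can have identically distributed outcomes and different counterfactuals.

### 2.2 Messages and beliefs

We derive the units' beliefs from a common prior and add a private cost of treatment. These are the main differences from the model of Ngo et al. (2026).

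**Assumption 2.3 (Bayesian units).** *Unit $i$ privately knows $v_i$ and a cost $c_i\in\mathbb R$. The pairs $(v_i,c_i)$ are i.i.d. and independent of $\Theta$. Given $v_i=v$, the cost has a density $f_v$ that is bounded by $L$ and $L$-Lipschitz on $[-1,1]$, where $L\ge1$. Units share a prior on $\Theta$. They know the pre-intervention factors, the population and noise laws, the mechanism, and their own index. A unit whose posterior mean of $\tau$ is $m$ chooses*
$$d_i=\mathbf 1\{\langle m,v_i\rangle\ge c_i\}.$$

Every unit therefore plays an exact best response, and ties have probability zero. For $\|m\|\le1$, define
$$g(m)=\mathbb E\big[v\,\mathbf 1\{c\le\langle m,v\rangle\}\big],\qquad H(m)=\nabla g(m)=\mathbb E\big[f_v(\langle m,v\rangle)\,vv^\top\big].$$
The matrix $H(m)$ describes the units that are indifferent at belief $m$. It satisfies $0\preceq H(m)\preceq LI$ and is $L$-Lipschitz in $m$.

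## 3 The necessity of a rank condition

Fix $r\ge2$, a unit vector $u$, and a symmetric matrix $Q$ with $\frac12I\preceq Q\preceq I$. The *isotropic instance* $(Q,u)$ is defined as follows.

- The factor $v_i$ is uniform on the unit sphere. The cost $c_i$ is independent and uniform on $[-1,1]$.
- Every pre-intervention factor equals $u/2$.
- Under the prior, $2r$ vectors $a_l^{(d)}$ are drawn independently and uniformly from the ellipsoid $\{\frac12Q^{1/2}x:\|x\|\le1\}$.
- The post-intervention factors under $d$ cycle through $a_1^{(d)},\dots,a_r^{(d)}$, and $r$ divides $T_1$.

Linear span inclusion fails, but the observed span condition holds almost surely. Define
$$\chi=\min_\Pi\|(I-\Pi)Q\Pi\|,$$
where $\Pi$ ranges over orthogonal projections onto proper subspaces containing $u$. Then $\chi>0$ exactly when $u,Qu,\dots,Q^{r-1}u$ span $\mathbb R^r$. This holds for almost every $Q$.

**Theorem 3.1.** *In the isotropic instance, let the principal interact with $n$ units and then estimate the counterfactual of a fresh unit placed under treatment. Average the mean squared error over the prior. For every $T_0$ and $T_1$:*

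*(a) If the principal assigns all interventions, by any adaptive rule, the error is at least a positive constant depending only on $r$.*

*(b) Under any mechanism, even one that may also assign interventions, the error is at least*
$$\frac1{8r^2(r+2)}-2^{n+1}r^2\chi .$$

*Proof.* We begin with (b). Let $\Pi$ attain $\chi$, and let $R=2\Pi-I$. Let $S\Theta$ be $\Theta$ with all factors reflected by $R$. Let $S_0\Theta$ be $\Theta$ with only the control factors reflected.

Let $h_i$ be the history after $i$ units, augmented with the principal's random draws and with $\Pi v_1,\dots,\Pi v_i$. Write $\Delta_i$ for the total variation distance between the laws of $(\Theta,h_i)$ and $(S\Theta,h_i)$. Define $\Delta_i'$ in the same way using $S_0$.

Since $\|Q-RQR\|=2\chi$, we have $Q\preceq(1+4\chi)RQR$. The ellipsoid and its reflection thus share at least a fraction $(1+4\chi)^{-r/2}\ge1-2r\chi$ of their volume. Hence $\Delta_0,\Delta_0'\le4r^2\chi$.

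Consider unit $i+1$. Appending $\Pi v_{i+1}$, its pre-intervention outcomes and its message changes neither distance, since their law given $h_i$ does not depend on $\Theta$. The unit's posterior mean $m$ is a function of the message and $\Pi v_{i+1}$. If $e$ is the direction of $m-Rm$, then
$$\mathbb E\|m-\Pi m\|=\tfrac12\,\mathbb E\langle e,\tau-R\tau\rangle\le\Delta_i .$$

Suppose the unit acted on $\Pi m$ in place of $m$. Its choice would depend only on $(\Pi v,c)$ and the message. Given these, $v$ and $Rv$ have the same law. Its choice and outcomes would then have the same law under $\Theta$, $S\Theta$ and $S_0\Theta$. The same is true of an assigned intervention.

Acting on $m$ changes the choice with probability at most $\frac12\|m-\Pi m\|$. Using this once for each of the two laws being compared gives
$$\Delta_{i+1}\le2\Delta_i,\qquad \Delta'_{i+1}\le\Delta_i'+\Delta_i .$$
Therefore $\Delta_n'\le2^{n+2}r^2\chi$.

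The target's observed outcomes do not involve the post-intervention control factors. Put $\psi=\langle\theta^{(0)},v\rangle$ and $\psi'=\langle R\theta^{(0)},v\rangle$. We may assume $|\hat\psi|\le\frac12$, so that $\mathbb E(\hat\psi-\psi')^2\le\mathbb E(\hat\psi-\psi)^2+\Delta_n'$. The two squared errors sum to at least $\frac12(\psi-\psi')^2$. Thus
$$\mathbb E(\hat\psi-\psi)^2\ge\mathbb E\langle(I-\Pi)\theta^{(0)},v\rangle^2-\tfrac12\Delta_n'. \tag{1}$$
Now $\operatorname{Cov}(\theta^{(0)})=Q/(4r(r+2))$ and $\mathbb Evv^\top=I/r$. This proves (b).

For (a), take $\Pi=uu^\top$. With assigned interventions, the data have the same law under $\Theta$ and $S_0\Theta$. With probability at least $2^{-r^2/2}$, every $a_l^{(0)}$ lies in the ball of radius $1/\sqrt8$. Conditional on this event the prior is invariant under $S_0$, so (1) applies with $\Delta_n'=0$. ∎

## 4 Building donors from choices

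The principal starts with a *pilot*. This is any mechanism run on $n_0$ units, for example one that sends no information. The principal then computes statistics $\varphi_1,\dots,\varphi_p\in[-1,1]$ and a probability $q\in[q_0,1]$ from the pilot data, where $q_0>0$.

Later units are *primed* independently with probability $q$, and are told whether they are primed. The default is $q\equiv1$. If no units are marginal under the prior, the principal can make $q$ large after surprising pilot data and small otherwise, so that being primed moves a unit's belief.

Conditional on being primed, define
$$\mu=\mathbb E\tau,\qquad\Sigma=\operatorname{Cov}(\tau),\qquad z_j=\operatorname{Cov}(\tau,\varphi_j),\qquad H=H(\mu).$$

**Definition 4.1 (Rank condition).** *The pilot satisfies the rank condition with margin $\delta\in(0,\frac12]$ if the matrix*
$$\mathcal K=\big[(H\Sigma)^kHz_j\big]_{0\le k<r,\ 1\le j\le p}$$
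*has $\sigma_r(\mathcal K)\ge\delta$.*

A single statistic of a single unit can suffice (Corollary 4.6).

### 4.1 A donor observed under both interventions

An *experiment with factor $w$* is a procedure that can be run repeatedly, each time on a new unit. A run returns pseudo-outcomes $\tilde y_t^{(d)}\in[-\frac12,\frac12]$ for the pre-intervention period and for *both* post-intervention arms. It also returns a coin $\xi\in\{\pm1\}$. Given $\Theta$ and the entire past, these must satisfy
$$\mathbb E\,\tilde y_t^{(d)}=\langle u_t^{(d)},w\rangle,\qquad\mathbb E\,\xi=\langle\tau,w\rangle. \tag{2}$$

Let $\kappa=q_0/8$, and let $X\in\{\pm1\}$ be a bit that the principal has computed and stored. The following experiment may also carry a fixed *announcement*, which is a finite-valued function of earlier data. The announcement is empty until Section 5.

> **Relay$(X)$.** If the unit is not primed, set $\omega=0$. Otherwise show it the announcement and a bit $s$ with $\Pr(s\mid X)=(2+sX)/4$, and set
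> $$\omega=\frac{\kappa s}{q\Pr(s\mid X)}.$$
> Observe its choice $d$ and outcomes $y_t$.
> - For $t\le T_0$, return $\tilde y^{(0)}_t=\omega d\,y_t$.
> - For $t>T_0$, return $\tilde y^{(1)}_t=\omega d\,y_t$ and $\tilde y^{(0)}_t=-\omega(1-d)y_t$.
> - Return a coin with mean $\omega\bar y$, where $\bar y$ is the average post-intervention outcome.

In the next two lemmas, $\mu'$ and $\Sigma'$ are the mean and covariance of $\tau$ given priming and the announcement, and $H'=H(\mu')$.

**Lemma 4.2.** *Relay$(X)$ is an experiment. Its factor $w$ is a deterministic function of the announcement and satisfies $\|w\|\le\frac18$. Let $\bar x=\mathbb EX$ and $z=\operatorname{Cov}(\tau,X)$, given priming and the announcement. If $|\bar x|,\|z\|\le a\le1$, then*
$$\|w\|\le La,\qquad\|w-\kappa H'z\|\le La^2 .$$

*Proof.* By Bayes' rule, a unit that sees $s$ has posterior mean $m_s=\mu'+sz/(2+s\bar x)$. Put
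$$w=\kappa\big(g(m_+)-g(m_-)\big).$$
Then $\|w\|\le\kappa$ and $|\omega|\le\frac12$.

The weight $\omega$ cancels the probability of the message. Given $\Theta$ and the past, we therefore have $\mathbb E[\omega dv]=w$ and $\mathbb E[\omega v]=0$. It follows that $\mathbb E[-\omega(1-d)v]=w$ as well. The noise is centered and independent of $(\omega,d)$, so (2) holds.

For the bounds, note that $\|m_s-\mu'\|\le a$ and $m_+-m_-=4z/(4-\bar x^2)$. This gives $\|w\|\le\frac43\kappa La$. Taylor's theorem at $\mu'$ gives $\|w-\kappa H'z\|\le\kappa(La^2+La^3/3)$. ∎

The factor $w$ depends on how $X$ is generated, but not on its realized value. Sampling noise in one experiment therefore does not enter the factor of the next.

For odd $N$, define $\operatorname{Amp}_N(\mathcal E)$ as follows. Run the experiment $\mathcal E$ on $N$ new units, store the majority $X$ of the coins, and return Relay$(X)$. Let
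$$\gamma=N\binom{N-1}{(N-1)/2}2^{-(N-1)}\in\big[\tfrac12\sqrt N,\sqrt N\big].$$

**Lemma 4.3.** *Suppose the new relay's announcement is fixed before the $N$ runs and determines the factor $w$ of $\mathcal E$, with $\|w\|\le\frac18$. Then the factor $w'$ of $\operatorname{Amp}_N(\mathcal E)$ satisfies*
$$\|w'-\kappa\gamma H'\Sigma'w\|\le2LN^2\|w\|^2 .$$

*Proof.* Let $\operatorname{maj}(x)$ be the mean of the majority of $N$ independent coins with mean $x$. Then $\operatorname{maj}(0)=0$ and $\operatorname{maj}'(x)=\gamma(1-x^2)^{(N-1)/2}$. Hence
$$|\operatorname{maj}(x)|\le\gamma|x|,\qquad|\operatorname{maj}(x)-\gamma x|\le\gamma N|x|^3/6 .$$

By (2), $X$ has mean $\operatorname{maj}(\langle\tau,w\rangle)$ given $\Theta$, the pilot and the announcement. Also, $\|\operatorname{Cov}(\tau,Y)\|\le\sup|Y|$ for every bounded $Y$. Thus $\|z-\gamma\Sigma'w\|\le\gamma N\|w\|^3/6$. Apply Lemma 4.2 with $a=\min\{1,\gamma\|w\|\}$. ∎

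In words, the units' inference multiplies $w$ by $\Sigma'$, their choices multiply it by $H'$, and the majority vote supplies the gain $\gamma$.

### 4.2 Estimating unit-specific counterfactuals

Suppose we have $J$ experiments whose factors form the columns of $W\in\mathbb R^{r\times J}$. Run each one $M$ times and average its pseudo-outcomes. Treat the averages as $J$ donors.

For a target that took $d$, let $\hat A\in\mathbb R^{T\times J}$ contain the donors' pre-intervention and arm-$d$ trajectories, divided by $\sqrt T$. Let $\hat b\in\mathbb R^J$ contain their average post-intervention outcomes under $1-d$. Let $\hat A_k$ be the best rank-$k$ approximation to $\hat A$, where $k=\operatorname{rank}U_d$ is taken as known. With $y_i$ the target's observed trajectory, set
$$\hat\psi_i=\big\langle\hat b,\ \hat A_k^+y_i/\sqrt T\big\rangle,\quad\text{clipped to }[-\tfrac12,\tfrac12]. \tag{3}$$
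This is ordinary synthetic control, fitted on all $T$ periods. It does not use $W$.

**Proposition 4.4.** *Suppose $\sigma_r(W)\ge\varrho$ for some $\varrho\in(0,1]$, and the observed span condition holds for $d$ with parameter $\varsigma$. Fix a unit $i$. With probability at least $1-\alpha$, if $d_i=d$ then*
$$|\hat\psi_i-\psi_i|\le O\big(\sqrt{\log(2/\alpha)}\big)\left(\frac{J}{\varsigma^2\varrho^2\sqrt M}+\frac1{\varsigma\sqrt T}\right).$$

The proof is in Appendix A.1. The second term comes from the target's own noise and would be present even if all time factors were known.

### 4.3 The main result

> **Algorithm 1: Donors from known moments.** The parameters are set in Appendix A.3.
> 1. **Seed.** For each $j\le p$, draw a bit $X_j$ with mean $\eta\varphi_j$. Set $\mathcal E_{j,0}=\text{Relay}(X_j)$ and $\mathcal E_{j,k}=\operatorname{Amp}_1(\mathcal E_{j,k-1})$ for $1\le k<r$.
> 2. **Separate.** For each vector $e_l$ of an eigenbasis of $H\Sigma$, form a signed mixture of the seed experiments whose factor is close to a small multiple of $e_l$.
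> 3. **Amplify.** Apply $\operatorname{Amp}_N$ to each mixture a predetermined number of times. Return the $r$ resulting experiments.

**Theorem 4.5.** *Let Assumptions 2.1 and 2.3 hold. Suppose the pilot satisfies the rank condition with margin $\delta$, and $H,\Sigma\succeq\lambda I$ for some $\lambda\in(0,1]$. Suppose the principal knows $L$, $H$, $\Sigma$ and the $z_j$. Then there is $P=\operatorname{poly}(r,L,1/\lambda,1/q_0)$ such that Algorithm 1 uses at most*
$$n_0+pr+P\log(p/\delta)$$
*units, including the pilot, and returns $r$ experiments with $\sigma_r(W)\ge1/P$. The matrix $W$ does not depend on $\Theta$ or on the data.*

*Consequently, for every $\Theta$ satisfying the observed span condition, $n$ further units give, with probability at least $1-\alpha$,*
$$|\hat\psi_i-\psi_i|\le O\big(\sqrt{\log(2/\alpha)}\big)\left(\frac{\operatorname{poly}(P)}{\varsigma^2\sqrt n}+\frac1{\varsigma\sqrt T}\right).$$

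*Proof sketch.* Appendices A.2 and A.3 give the full proof. Up to second-order error, the seed factors are rescaled columns of $\mathcal K$. They span $\mathbb R^r$, though possibly very badly. Isolating an eigenvector costs a power of $\delta$ in signal size. Each application of $\operatorname{Amp}_N$ multiplies that size by at least four, and the errors stay of higher order throughout. ∎

### 4.4 Consequences

Proofs for this subsection are in Appendix A.4. First, the upper and lower bounds meet.

**Corollary 4.6.** *In the isotropic instance with $\chi>0$, mean squared error $\epsilon$ is attainable with $\operatorname{poly}(r,1/\epsilon)\log(2/\chi)$ units, provided $T_1\ge\max\{T_0,\operatorname{poly}(r,1/\epsilon)\}$.*

Take $\epsilon=1/(16r^2(r+2))$ and compare with Theorem 3.1. The number of units needed is infinite if $\chi=0$. Otherwise it lies between $\log_2(1/\chi)-O(\log r)$ and $\operatorname{poly}(r)\log(2/\chi)$. For almost every $Q$, voluntary choice permits consistent estimation and assignment does not.

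Second, for general priors and populations, learning a little about every direction is enough to learn all of them.

**Corollary 4.7.** *Let Assumptions 2.1 and 2.3 hold, with $H$ and $\Sigma$ nonsingular at the prior. Suppose the principal shares the units' knowledge of the model. Exactly one of the following holds.*

*(i) For some $e\neq0$, the posterior mean of $\langle e,\tau\rangle$ given the full history equals its prior mean almost surely, under every mechanism.*

*(ii) Some pilot with $q\equiv1$ satisfies the rank condition. Then Theorem 4.5 applies, and $\tau$ can be estimated at rate $n^{-1/2}$ for every $\Theta$.*

Third, the theorem does not need unit overlap to hold initially.

**Example 4.8.** Take an isotropic instance with $\chi>0$ and add one coordinate.

- Replace $v$ by $(1,v)/\sqrt2$.
- Replace each control or pre-intervention factor $u_t$ by $\frac12(0,u_t)$.
- Replace each treated factor $u_t$ by $\frac12(\zeta/2,u_t)$, where $\zeta$ is an independent sign with $\Pr(\zeta=1)=0.9$.
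- Give the costs the symmetric triangular density on $[-0.1,0.1]$.

Without messages, every unit expects a gain of about $0.14$ and takes the treatment. There are no donors, and linear span inclusion fails too. Nevertheless, a pilot with priming satisfies the hypotheses of Theorem 4.5.

## 5 Extension to unknown priors

Algorithm 1 relies on precise cancellations, so it needs the exact moments. We now let the units do the cancelling. Once data about a direction are announced, its posterior variance falls, and the power iteration turns toward other directions.

> **Algorithm 2: Donors from an unknown prior.** The parameters are set in Appendix B.2.
> 1. Run the Seed step of Algorithm 1 with $q\equiv1$. Start an empty *ledger*.
> 2. In each of $E$ epochs:
>    - Starting from each seed experiment, apply $\operatorname{Amp}_N$ a total of $K$ times. Each new relay announces the ledger as it stood at the start of the epoch.
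>    - Run every experiment in these chains once more, and append the coins to the ledger.
> 3. Return the experiments that generated the ledger, with multiplicity.

An experiment keeps its original announcement whenever it is run again.

**Theorem 5.1.** *Let Assumptions 2.1 and 2.3 hold, and let the pilot satisfy the rank condition with margin $\delta$ and $q\equiv1$. Suppose also that:*

1. *$H(m)\succeq\lambda I$ for all $\|m\|\le1$, where $\lambda\in(0,1]$;*
2. *the prior of $\tau$ has a log-concave density $\pi$;*
3. *$\pi\ge\exp(-\Gamma)\sup\pi$ on the closed ball of radius $\rho$ around the true value $\tau^*$.*

*Given only $r,L,\lambda,\delta,\rho,\Gamma$ and $\alpha$, Algorithm 2 uses*
$$n_0+\operatorname{poly}\big(r,p,L,1/\lambda,1/\rho,\Gamma,\log(1/\delta),\log(1/\alpha)\big)$$
*units. With probability at least $1-\alpha$ under the true $\Theta$, it returns experiments with $\sigma_r(W)\ge1$. Proposition 4.4 then applies with $\varrho=1$ and with $J$ bounded by the same polynomial.*

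The principal needs no further knowledge of the prior or the population. Unlike Theorem 4.5, this result assumes that marginal units exist at every belief.

*Proof sketch.* Appendix B gives the full proof. Suppose the ledger's factors cover some direction poorly. Log-concavity keeps the posterior variance in that direction large. One of the chains must then grow until it reaches a factor that the ledger does not yet explain. A determinant argument limits the number of such epochs. ∎

## 6 Conclusion

Self-selection can destroy unit overlap, but it can also reveal factors that the pre-intervention period misses. Under a rank condition and nondegeneracy, linear span inclusion can be replaced by the observed span condition. With known moments, the added cost is logarithmic in the margin of the rank condition.

The results have three main limitations. Units must share a prior and respond exactly to very weak signals, which is a strong behavioral assumption. The polynomials are large, and we prove a matching lower bound only for the isotropic family. Finally, we treat two interventions. With more, a message can move units between several pairs of arms at once, and the donor construction would have to change.

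## A Appendix for Section 4: Building donors from choices

### A.1 Proof of Proposition 4.4

Condition on $\Theta$ and on the history before the $JM$ runs. The runs are then independent. By (2), the means of $\hat A$ and $\hat b$ are $A=U_dW/\sqrt T$ and $b=W^\top\theta^{(1-d)}$.

Both $\|\hat A-A\|_F$ and $\|\hat b-b\|$ have second moment at most $J/(4M)$. Changing one run changes either by at most $1/M$. By McDiarmid's inequality, with probability at least $1-\alpha/2$ both are at most
$$\Delta=O\big(\sqrt{J\log(2/\alpha)/M}\big).$$

Write $\theta^{(1-d)}=U_d^\top\beta/\sqrt T$, with $\beta$ in the column span of $U_d$ and $\|\beta\|\le1/(2\varsigma)$. Since $W$ has full row rank, $A$ has the same column span as $U_d$, and $\sigma_k(A)\ge\varsigma\varrho$. As $b=A^\top\beta$, we get $(A^+)^\top b=\beta$.

If $\Delta>\varsigma\varrho/2$, the claim follows from clipping. Otherwise $\|\hat A_k-A\|\le2\Delta$ and $\|\hat A_k^+\|\le2/(\varsigma\varrho)$. For matrices of equal rank, Wedin (1973) gives
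$$\|Y^+-Z^+\|\le2\|Y^+\|\,\|Z^+\|\,\|Y-Z\|.$$
Since $\|b\|\le\sqrt J/16$, the vector $\hat\beta=(\hat A_k^+)^\top\hat b$ satisfies $\|\hat\beta-\beta\|\le3\sqrt J\,\Delta/(\varsigma\varrho)^2$.

Let $\varepsilon_i$ be the noise in unit $i$'s potential trajectory under $d$. If $d_i=d$, then before clipping,
$$\hat\psi_i-\psi_i=\frac{\langle\hat\beta-\beta,y_i\rangle}{\sqrt T}+\frac{\langle\beta,\varepsilon_i\rangle}{\sqrt T}.$$
The first term is at most $\|\hat\beta-\beta\|$ in absolute value. Hoeffding's inequality bounds the second with probability at least $1-\alpha/2$. ∎

### A.2 The seed experiments

Let $W_0$ have as columns the factors $w_{j,k}$ of the seed experiments. Let $W_0^\circ$ have columns $\eta\kappa^{k+1}(H\Sigma)^kHz_j$. Put
$$D=6pr(L^2/\kappa)^r/\delta .$$

**Lemma A.1.** *Suppose the rank condition holds and $\eta\le1/D$. Then $\|w_{j,k}\|\le D\eta$ and $\|W_0-W_0^\circ\|\le D\eta^2$. Both $\sigma_r(W_0)$ and $\sigma_r(W_0^\circ)$ are at least $\sqrt{pr}\,\eta/D$.*

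*Proof.* Lemma 4.2 gives $\|w_{j,k}\|\le L^{k+1}\eta$ by induction. Let $\epsilon_k$ be the distance from $w_{j,k}$ to the corresponding column of $W_0^\circ$. Lemmas 4.2 and 4.3 give
$$\epsilon_0\le L\eta^2,\qquad\epsilon_{k+1}\le\kappa L\epsilon_k+2L^{2k+3}\eta^2 .$$
Hence $\epsilon_k\le3L^{2k+1}\eta^2$, and
$$\|W_0-W_0^\circ\|\le3\sqrt{pr}\,L^{2r}\eta^2\le\tfrac12\eta\kappa^r\delta .$$
Finally, $\sigma_r(W_0^\circ)\ge\eta\kappa^r\delta$ and $\frac12\kappa^r\delta\ge\sqrt{pr}/D$. ∎

### A.3 Proof of Theorem 4.5

Use the inner product $\langle x,y\rangle_*=x^\top H^{-1}y$. Its norm satisfies $\sqrt\lambda\,|x|_*\le\|x\|\le\sqrt L\,|x|_*$.

The matrix $B=\kappa\gamma H\Sigma$ is self-adjoint for this inner product. Let $e_1,\dots,e_r$ be an orthonormal eigenbasis, with eigenvalues $\Lambda_l\in[\kappa\gamma\lambda^2,\kappa\gamma L]$. Lemma 4.3 becomes
$$|w'-Bw|_*\le C|w|_*^2,\qquad C=2L^2N^2/\sqrt\lambda. \tag{4}$$

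**Parameters.** Let $N$ be the least odd integer above $64L^4/(\kappa^2\lambda^{12})$. Then every $\Lambda_l\ge4(L/\lambda^2)^2$. Hence $\Lambda_{\max}\le\frac12\Lambda_l^{3/2}$ for every $l$. Set
$$x_{\max}=\min\Big\{\frac1{(8C)^2},\frac1{4r}\Big\},\qquad x_0=\min\Big\{x_{\max},\frac{\lambda}{L^2D^6}\Big\},\qquad\eta=\sqrt L\,Dx_0\le\frac1D .$$

**Separation.** Fix $l$, and let $b$ be the minimum-norm solution of $W_0^\circ b=x_0e_l$. The principal can compute it. Lemma A.1 gives $\|b\|\le1/\sqrt{pr}$, so $\|b\|_1\le1$.

Define the mixture as follows. With probability $|b_{j,k}|$, run $\mathcal E_{j,k}$ and multiply all outputs by the sign of $b_{j,k}$. With the remaining probability, return zeros and a fair coin. The unit is told which experiment was drawn, which carries no information about $\Theta$.

This is an experiment with factor $w_0=W_0b$, and
$$|w_0-x_0e_l|_*\le D\eta^2/\sqrt\lambda=LD^3x_0^2/\sqrt\lambda\le x_0^{3/2}.$$

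**Amplification.** Let $w_k$ be the factor after $k$ applications of $\operatorname{Amp}_N$, and let $x_k=\Lambda_l^kx_0$. Stop at the last $k$ with $x_k\le x_{\max}$. We claim that up to this point
$$|w_k-x_ke_l|_*\le x_k^{3/2}. \tag{5}$$
If (5) holds at $k$, then $|w_k|_*\le2x_k$. By (4) and $4C\sqrt{x_k}\le\frac12$,
$$|w_{k+1}-x_{k+1}e_l|_*\le\tfrac12\Lambda_l^{3/2}x_k^{3/2}+4Cx_k^2\le x_{k+1}^{3/2}.$$
This proves the claim.

**Conclusion.** At the stopping point, $x_{\max}/\Lambda_{\max}<x_k\le x_{\max}$. Divide each of the $r$ final factors by its own $x_k$ and write it in the basis $(e_l)$. By (5), the resulting matrix is within $\sqrt{rx_{\max}}\le\frac12$ of the identity in Frobenius norm. Therefore
$$\sigma_r(W)\ge\frac{\sqrt\lambda\,x_{\max}}{2\Lambda_{\max}} .$$
This is an inverse polynomial in $(r,L,1/\lambda,1/q_0)$.

Seeding uses at most $pr$ units, and amplification uses at most $rN\log_4(1/x_0)$. This gives the stated count. All announcements are empty, so $W$ is deterministic by Lemma 4.2. The error bound is Proposition 4.4 with $J=r$ and $M=\lfloor n/r\rfloor$; it is trivial if $n<r$. ∎

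### A.4 Proofs for Section 4.4

**Corollary 4.6.** Use one pilot unit, no message, $q\equiv1$, and the statistic $\varphi=(2d-1)y_1\bar y$. Since $\mu=0$, the choice $d$ is a fair coin independent of $v$. Thus $\mathbb E[\varphi\mid\Theta]=\langle u,\tau\rangle/(4r)$, and
$$H=\frac I{2r},\qquad\Sigma=\frac Q{2r(r+2)},\qquad z_1=\frac{\Sigma u}{4r}.$$

Let $o_1=u,o_2,\dots,o_r$ be the Gram–Schmidt basis of $u,Qu,\dots,Q^{r-1}u$. It obeys the Lanczos recurrence
$$b_ko_{k+1}=(Q-a_kI)o_k-b_{k-1}o_{k-1},$$
with $b_0=0$ and $|a_k|,b_k\le1$. Moreover $b_k=\|(I-\Pi)Q\Pi\|\ge\chi$ for $1\le k<r$, where $\Pi$ projects onto the span of $o_1,\dots,o_k$.

By induction, $o_{k+1}$ is a combination of the vectors $Q^ju$ with coefficients of $\ell_1$ norm at most $(3/\chi)^k$. So
$$\sigma_r([u,\dots,Q^{r-1}u])\ge(\chi/3)^{r-1}/\sqrt r .$$
The rank condition therefore holds with $\log(1/\delta)=O(r\log(r/\chi))$.

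Since $T_1\ge T_0$, we may take $\varsigma=\sigma_r([a^{(1)}_1,\dots,a^{(1)}_r])/\sqrt{2r}$. This singular value is at least $r^{-1/2}$ times the least distance from one column to the span of the others. Every one-dimensional marginal of a column has density $O(\sqrt r)$. Hence $\varsigma\ge\epsilon/\operatorname{poly}(r)$ except with probability $\epsilon/3$. Apply Theorem 4.5 with $\alpha=\epsilon/3$, noting that the squared error never exceeds one. ∎

**Corollary 4.7.** Let $Z$ be the span of the vectors $\operatorname{Cov}(\tau,\varphi)$, over all mechanisms and all bounded statistics of their histories. If some nonzero $e$ is orthogonal to $Z$, then (i) holds.

Otherwise choose $r$ mechanisms and statistics whose covariance vectors span $\mathbb R^r$. Run them on disjoint blocks of units, each ignoring the other blocks. This leaves the behavior within each block unchanged. The vectors $Hz_j$ span $\mathbb R^r$, so the rank condition holds.

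The principal can compute the invertible matrix $W$ of Theorem 4.5. Averaging coins estimates $W^\top\tau$, and hence $\tau$, at rate $n^{-1/2}$. Since $\Sigma$ is nonsingular, this rules out (i). ∎

**Example 4.8.** Send no messages during the pilot. Let $\varphi_1$ be the sign of the pilot's average post-intervention outcome, and let $\varphi_2=y_1\bar y$ for its first unit. As $n_0\to\infty$, we have $\Pr(\varphi_1=\zeta)\to1$.

Set $q=1$ if $\varphi_1<0$ and $q=q_0$ otherwise, with $q_0$ chosen so that $\mathbb E[\zeta q]=0$. Then $q_0\to1/9$. Negating all the $a_l^{(d)}$ leaves the law of the post-intervention outcomes unchanged. Hence $\mu=0$, and $H=10\,\mathbb E vv^\top$ is nonsingular.

In the limit, $\Sigma$ is block diagonal, with a positive scalar block and a positive multiple of $Q$. The vectors $z_1$ and $z_2$ tend to positive multiples of $(1,0)$ and $(0,Qu)$. Since $\chi>0$, the limiting Krylov matrix has full rank. By continuity, the hypotheses hold for all large $n_0$. The rows of $U_1$ span $\mathbb R^{r+1}$ almost surely, so the observed span condition holds for treated units. ∎

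## B Appendix for Section 5: Extension to unknown priors

### B.1 A perturbed power iteration

**Lemma B.1.** *Let $B$ be self-adjoint and positive semidefinite on a Euclidean space, with top eigenvalue $\Lambda\ge18$ and unit top eigenvector $e$. Suppose $|w_{k+1}-Bw_k|\le C|w_k|^2$ for $0\le k<K$. Put $a=|\langle e,w_0\rangle|$, and assume*
$$0<|w_0|\le\frac1{4C},\qquad a\ge C|w_0|^2,\qquad K\ge2\log_2\frac1{Ca}.$$
*Then $|Bw_k|\ge1/(8C)$ for some $k<K$.*

*Proof.* It suffices to show that some iterate has norm above $1/(4C)$. Indeed, if $w_{k+1}$ is the first, then $|Bw_k|\ge1/(4C)-1/(16C)$. Suppose therefore that there is no such iterate.

Let $k_1\le K$ be maximal such that $|w_{j+1}|\le3|w_j|$ for all $j<k_1$. Projecting onto $e$ gives
$$|w_{k_1}|\ge\Lambda^{k_1}\Big(a-C|w_0|^2\sum_{j\ge0}\frac{9^j}{\Lambda^{j+1}}\Big)\ge\tfrac89\,18^{k_1}a .$$
Thus $k_1\le\log_2(1/(Ca))<K$. Writing $t_k=|w_{k+1}|/|w_k|$, we have $t_{k_1}>3$.

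Self-adjointness gives $\langle w_{k+1},Bw_k\rangle=\langle Bw_{k+1},w_k\rangle$. Hence
$$|w_{k+1}|^2\le|w_{k+2}||w_k|+C|w_{k+1}|^2|w_k|+C|w_{k+1}||w_k|^2 ,$$
which rearranges to $t_{k+1}\ge t_k-C(|w_k|+|w_{k+1}|)$.

If $t_j\ge2$ for $k_1\le j\le k$, these losses sum to at most $3C|w_{k+1}|\le\frac34$. So $t_{k+1}\ge2$ as well. By induction,
$$|w_K|\ge2^{K-k_1}\cdot\tfrac89a\ge\frac8{9C},$$
a contradiction. ∎

### B.2 Proof of Theorem 5.1

**Parameters.** Here $\kappa=\frac18$. For an integer $\bar J$, define
$$\beta^2=3\log\frac{(1+\bar J)^r}\alpha,\qquad\Gamma_1=\Gamma+2\beta^2+3+r,\qquad\nu=\frac{\rho^2}{8\Gamma_1^2}.$$
Let $N$ be the least odd integer above $(288/(\lambda\nu))^2$. Take $C$ from (4) and $D$ from Appendix A.2. Set
$$\eta=\frac\lambda{CLD^3},\qquad K=\Big\lceil2\log_2\frac{D\sqrt L}\eta\Big\rceil,\qquad\vartheta=\frac1{6C^2NL},\qquad E=\Big\lceil\frac{2r\log(1+\bar J)}\vartheta\Big\rceil+1 .$$

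The final ledger has $J=Epr(K+1)$ coins. This number is polynomial in $\log\bar J$ and the parameters of the theorem. We can therefore choose $\bar J$ polynomial in those parameters with $J\le\bar J$. The algorithm uses at most $n_0+pr+J(N+1)$ units.

**The posterior.** Fix the start of an epoch. Let $\xi_a$ be the coins in the ledger and $w_a$ the factors of the experiments that produced them. Put
$$G=\sum_aw_aw_a^\top,\qquad V=I+G .$$

By Lemma 4.2, each $w_a$ is a function of the earlier ledger entries. By (2), the density $f$ of $\tau$ given the ledger is therefore proportional to $\pi\exp(\ell)$, where
$$\ell(\tau)=\sum_a\log\big(1+\xi_a\langle w_a,\tau\rangle\big).$$
Since $\|w_a\|\le\frac18$, we have $\frac12G\preceq-\nabla^2\ell\preceq2G$ on the unit ball. In particular $f$ is log-concave. Let $\mu'$ and $\Sigma'$ be its mean and covariance, and let $H'=H(\mu')$.

**Step 1: an upper bound on the variance.** We use the following form of the Brascamp–Lieb inequality. If a density is $\exp(-x^\top Gx/4)$ times a log-concave function, then $\operatorname{Var}\langle w,x\rangle\le2w^\top G^+w$ for every $w$ in the range of $G$.

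This applies to $f$. We also have $\Sigma'\preceq I$. Split $w$ between the eigenspaces of $G$ with eigenvalues at least one and below one, and apply the two bounds respectively. The triangle and Cauchy–Schwarz inequalities give
$$w^\top\Sigma'w\le6\|w\|_{V^{-1}}^2\quad\text{for all }w. \tag{6}$$

**Step 2: a lower bound on the variance.** Write
$$\nabla\ell(\tau^*)=\sum_a\zeta_aw_a,\qquad\zeta_a=\frac{\xi_a}{1+\xi_a\langle w_a,\tau^*\rangle}.$$
Under the true $\Theta$, the $\zeta_a$ are martingale differences bounded by $8/7$, and the $w_a$ are predictable.

For conditionally $R$-sub-Gaussian differences, Theorem 1 of Abbasi-Yadkori et al. (2011) states that with probability at least $1-\alpha$, at all times,
$$\Big\|\sum_a\zeta_aw_a\Big\|_{V^{-1}}^2\le2R^2\log\frac{\sqrt{\det V}}{\alpha}.$$
Since $\det V\le(1+\bar J)^r$, we get $\|\nabla\ell(\tau^*)\|_{V^{-1}}\le\beta$ in every epoch. We work on this event from now on.

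Suppose some unit vector $e$ has $e^\top Ge\le1$. For $\tau$ in the unit ball and $h=\tau-\tau^*$, Taylor's theorem gives
$$\ell(\tau)-\ell(\tau^*)\le\beta\|h\|_V-\tfrac14\|h\|_V^2+1\le\beta^2+1 .$$
It also gives $\ell(\tau^*\pm\rho e)-\ell(\tau^*)\ge-\sqrt2\beta-1$. Hence both points $x=\tau^*\pm\rho e$ satisfy
$$f(x)\ge\exp(-(\Gamma_1-r))\sup f .$$
Choose one of them with $|\langle e,x-\mu'\rangle|\ge\rho$.

Let $t=1/\Gamma_1$, and let $Y=(1-t)\tau+tx$ with $\tau\sim f$. By log-concavity,
$$f\big((1-t)\tau+tx\big)\ge\exp(-t(\Gamma_1-r))\,f(\tau).$$
The density of $Y$ is therefore at most $(1-t)^{-r}\exp(t(\Gamma_1-r))f\le8f$. It follows that
$$t^2\rho^2\le\big(\mathbb E\langle e,Y-\mu'\rangle\big)^2\le8\,e^\top\Sigma'e .$$
We have shown that
$$\lambda_{\min}(G)\le1\quad\Longrightarrow\quad\lambda_{\max}(\Sigma')\ge\nu. \tag{7}$$

**Step 3: progress in one epoch.** Suppose $\lambda_{\min}(G)\le1$. Use the inner product $\langle x,y\rangle_*=x^\top H'^{-1}y$, and let $B=\kappa\gamma H'\Sigma'$. This matrix is self-adjoint and positive semidefinite. By (7), its top eigenvalue is at least $\kappa\gamma\lambda\nu\ge18$. By Lemma 4.3, every chain in the epoch satisfies (4).

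Let $e$ be a top eigenvector with $|e|_*=1$. Then $\|H'^{-1}e\|\ge1/\sqrt L$. By Lemma A.1, some seed factor $w_0$ has
$$|\langle e,w_0\rangle_*|\ge\frac\eta{D\sqrt L},\qquad|w_0|_*\le\frac{D\eta}{\sqrt\lambda}.$$

Our choices of $\eta$ and $K$ give the hypotheses of Lemma B.1. So some experiment in the epoch has a factor $w$ with $|Bw|_*\ge1/(8C)$. Because $\Sigma'\preceq I$,
$$|Bw|_*\le\tfrac18\sqrt{NL}\,(w^\top\Sigma'w)^{1/2}.$$
Together with (6), this gives $\|w\|_{V^{-1}}^2\ge\vartheta$. A coin from this experiment enters the ledger, so the epoch multiplies $\det V$ by at least $1+\vartheta$.

**Step 4: counting epochs.** If $\lambda_{\min}(G)\le1$ at the end, then this held at the start of every epoch. Step 3 would give
$$\det V\ge(1+\vartheta)^E>(1+\bar J)^r,$$
which is impossible. Hence the final $G=WW^\top$ satisfies $G\succeq I$, and $\sigma_r(W)\ge1$. ∎
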